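\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Hh}{\mathscr{H}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title[Infimum convolution for subgaussian log-concave measures]{Generalized Logarithmic Sobolev and Optimal Infimum Convolution Inequalities for Subgaussian Log-Concave Measures}
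\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\eta$ be a centered log-concave measure whose linear functionals are subgaussian, with constant $\alpha$ relative to their standard deviations. We prove that $\eta$ satisfies the generalized logarithmic Sobolev inequality whose energy is its own symmetrized log-Laplace transform, and the transport and infimum convolution inequalities with the dual cost, up to a dilation by $C\alpha^{5/2}$ with $C$ universal. This proves the infimum convolution conjecture of Lata{\l}a and Wojtaszczyk for subgaussian measures. The main step shows, along a discrete flow, that the classical logarithmic Sobolev inequality for an isotropic log-concave measure improves itself to these inequalities. A recent theorem of OpenAI then reduces the hypothesis to subgaussianity.
\end{abstract}

\maketitle

\section{Introduction}

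Given a probability measure $\eta$ on $\R^d$ and an energy $G:\R^d\to[0,+\infty)$, the generalized logarithmic Sobolev inequality is the bound
\begin{equation}\label{eq:GLSI}
\int g\log g\dd\eta\le\int G(\nabla\log g)\,g\dd\eta
\end{equation}
for all regular probability densities $g$ with respect to $\eta$. The basic question is to decide which energies a given log-concave measure $\eta=e^{-V}$ admits. The usual sufficient conditions in high dimension involve a modulus of convexity of $V$, exploited either along a diffusion or along a transport geodesic. Caillet and Coudreuse \cite{CC} recently joined these two methods through the JKO scheme, and suggested that discrete flows could reach inequalities which neither method gives.

There is also a simple necessary condition, obtained by taking $\log g$ linear. It involves only the Laplace transform of $\eta$. Lata{\l}a and Wojtaszczyk \cite{LW} conjectured, in the stronger language of infimum convolution inequalities, that for symmetric log-concave measures linear functions are the only obstruction, up to a universal constant.

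In this work we prove this for log-concave measures with subgaussian linear functionals. No modulus of convexity, product structure or symmetry is assumed. The proof uses a discrete flow in a new way: we estimate how much information is needed to describe its increments.

\subsection{Statement of the Main Result}

The following notation is used throughout.
\begin{itemize}
\item $C$ is a universal constant which may change from line to line. Log-concave measures are probability measures with a density. \emph{Isotropic} means centered with covariance $\Id$.
\item $\Lambda_\mu(\theta):=\log\int e^{\theta\cdot x}\dd\mu$ and $\Gamma_\mu(\theta):=\Lambda_\mu(\theta)+\Lambda_\mu(-\theta)$. A star denotes the Legendre transform.
\item $\Hh(\mu|\eta)$ is the relative entropy, and $\T_h(\mu,\eta)$ is the infimum of $\E h(Z-X)$ over all couplings $Z\sim\mu$, $X\sim\eta$.
\item A \emph{test function} is a Lipschitz function of class $C^1(\R^d)$.
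\item $\mu$ satisfies $\LSI(\kappa)$ if $\Ent_\mu(g)\le\frac\kappa2\int|\nabla g|^2g^{-1}\dd\mu$ for all bounded positive $g\in C^1(\R^d)$.
\item A centered measure $\eta$ is \emph{$\alpha$-subgaussian} if
\[
\Lambda_\eta(\theta)\le\frac{\alpha^2}{2}\int(\theta\cdot x)^2\dd\eta\qquad\text{for all }\theta\in\R^d.
\]
This is the usual $\psi_2$ condition. It is invariant under linear changes of variables.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\eta$ be centered, log-concave and $\alpha$-subgaussian. Set $\Gamma:=\Gamma_\eta$ and $K:=C\alpha^{5/2}$. Then:
\begin{enumerate}
\item If $\log g$ is a test function and $\int g\dd\eta=1$, then
\begin{equation}\label{eq:mainLSI}
\int g\log g\dd\eta\le\int\Gamma(K\nabla\log g)\,g\dd\eta .
\end{equation}
\item For every probability measure $\mu$,
\begin{equation}\label{eq:mainT}
\T_{\Gamma^*(\cdot/K)}(\mu,\eta)\le\Hh(\mu|\eta).
\end{equation}
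\item For every bounded continuous $f$,
\begin{equation}\label{eq:mainIC}
\int\exp\Big(\inf_y\Big\{f(y)+\Gamma^*\Big(\frac{x-y}{K}\Big)\Big\}\Big)\dd\eta(x)\;\int e^{-f}\dd\eta\le1 .
\end{equation}
\end{enumerate}
\end{theorem}

If $\eta$ is symmetric, then $\Gamma^*=2\Lambda_\eta^*(\cdot/2)$. Hence \eqref{eq:mainIC} gives the inequality $\mathrm{IC}(2K)$ conjectured in \cite{LW}.

We deduce Theorem \ref{thm:main} from the following self-improvement of the classical inequality, which also allows a comparison measure $\pi$.

\begin{theorem}\label{thm:self}
Let $\eta$ and $\pi$ be log-concave measures satisfying $\LSI(\kappa)$. Assume that $\pi$ is isotropic and that $\Lambda_\eta\le\Lambda_\pi$. Then $\eta$ satisfies \eqref{eq:mainLSI}, \eqref{eq:mainT} and \eqref{eq:mainIC} with $\Gamma:=\Gamma_\pi$ and $K:=C\kappa^{5/4}$.
\end{theorem}

\subsection{A Remark on optimality and on the hypotheses}

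The cost in \eqref{eq:mainT} is the largest possible among even convex costs, up to the dilation. Indeed, suppose that $\T_h(\cdot,\eta)\le\Hh(\cdot|\eta)$ with $h$ even, convex and lower semicontinuous. Testing on exponential tilts of $\eta$ and using Jensen's inequality gives $h\le\Lambda_\eta^*$. Hence $h^*\ge\Gamma_\eta/2$, and $h\le\Gamma_\eta^*(2\,\cdot)$. In the same sense, the energy in \eqref{eq:mainLSI} is the smallest possible among energies growing at least like a fixed power $q>1$ (Corollary \ref{cor:linear}).

We do not prove the full conjecture of \cite{LW}. Our constant depends on $\alpha$, and measures with exponential tails are not covered. We do not claim that the exponent $5/2$ is sharp.

Theorem \ref{thm:self} relies only on classical results. The main theorem of the preprint \cite{OAI} is used once, to pass from Theorem \ref{thm:self} to Theorem \ref{thm:main}.

\subsection{Comparison with the Literature}

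If $V$ has a convex modulus of convexity $\sigma$, then \eqref{eq:GLSI} holds with $G=\sigma^*$, and the transport inequality holds with cost $\sigma$. This is due to Bobkov and Ledoux \cite{BL} and to Cordero-Erausquin, Gangbo and Houdr\'e \cite{CGH}. The criterion of \cite{CC} also uses a modulus of monotonicity of $\nabla V$. These moduli are infima over the whole space, and they can miss most of the concentration of $\eta$. For instance, $V(x)=\frac12|x|^2+M\sum_i(|x_i|-1)_+$ has no modulus of convexity better than $\frac12|\cdot|^2$, although $\Lambda_\eta^*(2e_1)\to+\infty$ as $M\to+\infty$. Modified inequalities on the line, and by tensorization for products, are studied in \cite{GGM,BR}.

Inequalities of the form \eqref{eq:mainIC} were introduced by Maurey \cite{Maurey}. Lata{\l}a and Wojtaszczyk \cite{LW} proved their conjecture for product measures, rotationally invariant measures and uniform measures on $\ell_p$ balls. They also showed that it implies the Kannan--Lov\'asz--Simonovits conjecture, and the comparison of weak and strong moments in every norm. See \cite{Latala} for a survey.

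The Euclidean side of the theory has advanced very recently. A proof of the Kannan--Lov\'asz--Simonovits conjecture is presented in \cite{BKL}, and \cite{OAI} proves the classical logarithmic Sobolev inequality for subgaussian log-concave measures. The latter is the closest result to ours. For isotropic $\eta$ and bounded $\alpha$, it implies that a set of measure $1/2$ reaches measure $1-e^{-p}$ after adding a Euclidean ball of radius $C\sqrt p$. We replace this ball by a multiple of the $L_p$-centroid body (Corollary \ref{cor:moments}). This body is the smallest possible choice, and it can be thinner than the ball by a factor $\sqrt p$ in some directions.

Several ingredients of our proof are borrowed.
\begin{itemize}
\item The flow uses the heat-flow maps of Kim and Milman \cite{KM} and the contraction of Klartag and Putterman \cite{KP}. Its entropy decay is that of the proximal sampler \cite{CCSW}.
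\item Bounding mutual information through a logarithmic Sobolev inequality goes back to Efroimovich, see \cite{ALPC}.
\item Extremizers of the classical inequality were studied by Rothaus \cite{Rothaus}. The fact that they inherit the inequality is used in \cite{OAI}, and Lemma \ref{lem:extremal} is a version of it for non-quadratic energies.
\item The final passage from concentration to transport follows Gozlan \cite{Gozlan}.
\end{itemize}

\subsection{The classical transport proof}

It is useful to recall, formally, the argument of \cite{CGH}. Convexity of the entropy along the $h$-optimal transport from $\mu=g\eta$ to $\eta$, followed by Young's inequality, gives
\[
\Hh(\mu|\eta)\le\int h^*(\nabla\log g)\dd\mu+\T_h(\mu,\eta).
\]
It remains to find a coupling $(Z,X)$ of $\mu$ and $\eta$ with $\E h(Z-X)\le\frac12\Hh(\mu|\eta)$. A modulus of convexity provides one.

The Laplace transform gives much less, since it only controls barycenters: $\Lambda_\eta^*(\E Z)\le\Hh(\mu|\eta)$. However, this control survives conditioning on an observation, at the price of the information that the observation carries. We shall therefore use three ingredients:
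\begin{enumerate}
\item A coupling whose displacement is a sum of increments, each satisfying a classical logarithmic Sobolev inequality.
\item Observations which carry little information, yet determine these increments up to errors of small cost $\Gamma^*$.
\item A variational argument reducing the problem to measures $\mu$ for which such a coupling exists.
\end{enumerate}

\section{Preliminaries}

\subsection{The classical inequality}

We use the following standard facts, see \cite{BGL}. The constants in $\LSI$ add under convolution, and are preserved by products. They are multiplied by $\ell^2$ under an $\ell$-Lipschitz $C^1$ map. Moreover, $\LSI(\kappa)$ implies Gaussian tails, the Poincar\'e inequality with constant $\kappa$, and Talagrand's inequality $W_2^2\le2\kappa\Hh$ \cite{OV}. In particular $\kappa\ge1$ for an isotropic measure.

\begin{theorem}[{\cite[Theorem 1.1]{OAI}}]\label{thm:OAI}
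Let $\eta$ be centered and log-concave, with $\int e^{(\theta\cdot x)^2/a^2}\dd\eta\le2$ for all unit vectors $\theta$. Then $\eta$ satisfies $\LSI(Ca^2)$.
\end{theorem}

\subsection{Functionals over probabilities}

In this subsection $\eta=e^{-V}$ with $V$ smooth and convex on $\R^d$. We write $\F(\nu):=\Hh(\nu|\eta)$.

\begin{definition}[Generalized Fisher information]
For an open ball $B$, let $\D(B)$ be the set of probability measures $\nu=\phi^2\eta$ with $\phi\in H_0^1(B)$. For such a measure we set
\[
\theta_\nu:=\frac{2\nabla\phi}{\phi}\in L^2(\nu),\qquad \I_G(\nu):=\int G(\theta_\nu)\dd\nu .
\]
\end{definition}

If $G$ is continuous and $0\le G\le M|\cdot|^2$ for some $M$, then $\I_G$ is continuous under strong $H^1$ convergence of $\phi$. This follows by dominated convergence, since $\nabla\phi=0$ a.e.\ on $\{\phi=0\}$.

The next inequality is the one recalled in the introduction. Appendix \ref{app} contains a proof in the form that we need.

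\begin{proposition}[Geodesic convexity, after \cite{CGH}]\label{prop:HWI}
Let $h$ be smooth, with $h(0)=0$, $\nabla h(0)=0$ and $M^{-1}\Id\le D^2h\le M\Id$ for some $M$. Then every $\nu\in\D(B)$ satisfies
\[
\F(\nu)\le\I_{h^*}(\nu)+\T_h(\nu,\eta).
\]
\end{proposition}

\subsection{The heat flow}

The letter $W$ always denotes an independent standard Gaussian vector. If $X\sim\mu$, we write $\mu_t$ for the law of $U=X+\sqrt t\,W$, and also for its density. The function $\widehat X(y):=\E[X\,|\,U=y]$ satisfies
\begin{equation}\label{eq:Tweedie}
\widehat X(y)=y+t\nabla\log\mu_t(y),\qquad D\widehat X(y)=\tfrac1t\Cov(X\,|\,U=y).
\end{equation}
Thus $-D^2\log\mu_t\le\Id/t$ for every $\mu$. If $\mu$ is log-concave, then so is $\mu_t$, and $0\le D\widehat X\le\Id$.

The curve $\mu_t$ solves the continuity equation with velocity $-\frac12\nabla\log\mu_t$. This field is smooth, and its Jacobian is at most $\Id/(2t)$. Hence its forward flow from time $s>0$ to time $t>s$ is globally defined and $\sqrt{t/s}$-Lipschitz. It sends $\mu_s$ to $\mu_t$ \cite[Proposition 8.1.8]{AGS}.

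We also use the relative de Bruijn formula, in the form of an inequality. If $\Hh(\nu|\eta)<\infty$ and $0\le s\le t$, then
\begin{equation}\label{eq:deBruijn}
\Hh(\nu_t|\eta_t)+\frac12\int_s^t\!\!\int\Big|\nabla\log\frac{\nu_\tau}{\eta_\tau}\Big|^2\dd\nu_\tau\dd\tau\le\Hh(\nu_s|\eta_s).
\end{equation}
See \cite{CCSW}, or \cite[Section 2]{OAI} for a proof without regularity assumptions.

\subsection{Mutual information and barycenters}

We write $\MI(\xi;Y)$ for the mutual information of two random elements. We use its chain rule and the data processing inequality, see \cite{Gray}.

\begin{lemma}[Conditional barycenters]\label{lem:bary}
Let $\xi$ be an integrable random vector with law $\mu$, let $Y$ be a random element, and let $\rho$ be a probability measure on $\R^d$. Then
\[
\E\,\Lambda_\rho^*\big(\E[\xi\,|\,Y]\big)\le\Hh(\mu|\rho)+\MI(\xi;Y).
\]
\end{lemma}

\begin{proof}
Let $\mu^Y$ be the conditional law of $\xi$. The entropy inequality $\int f\dd\mu^Y-\log\int e^f\dd\rho\le\Hh(\mu^Y|\rho)$, applied to linear $f$, gives $\Lambda_\rho^*(\E[\xi|Y])\le\Hh(\mu^Y|\rho)$. By the chain rule, the right-hand side has expectation $\Hh(\mu|\rho)+\MI(\xi;Y)$.
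\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:self}}

Fix $\eta,\pi,\kappa$ as in Theorem \ref{thm:self}, and let $\Gamma=\Gamma_\pi$. The function $\Gamma^*$ is even, convex and nonnegative, and it vanishes at $0$. Since $\Lambda_\pi\ge0$, we have $\Gamma\ge\Lambda_\pi$, and so
\begin{equation}\label{eq:domination}
\Gamma^*\le\Lambda_\rho^*\qquad\text{whenever }\Lambda_\rho\le\Lambda_\pi .
\end{equation}
The proof has four steps.
\begin{enumerate}
\item We join any measure satisfying $\LSI$ to $\eta$ by a discrete flow whose increments satisfy $\LSI$ and decay geometrically in $L^2$.
\item We compress each increment into an observation carrying little information.
\item We deduce the transport inequality for measures satisfying $\LSI$.
\item We show that the extremal measures of a suitable variational problem satisfy $\LSI$.
\end{enumerate}

\emph{Regularization.} Until the middle of Section \ref{sec:end} we fix $s\in(0,1)$, and we replace each of $\eta$ and $\pi$ by the law of $\sqrt{1-s}\,X+\sqrt s\,W$, where $X$ has the original law. The hypotheses are preserved, because $(1-s)\kappa+s\le\kappa$. Now $\eta_t=e^{-V_t}$ with $V_t$ smooth, and
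\begin{equation}\label{eq:reg}
0\le D^2V_t\le s^{-1}\Id\quad(t\ge0),\qquad D^2\Gamma\ge2s\,\Id .
\end{equation}
None of the final constants will depend on $s$.

\subsection{One step of the flow}

\begin{proposition}[One-step decomposition]\label{prop:onestep}
Let $\nu$ satisfy $\LSI(L)$, with $r:=\F(\nu)<\infty$. There is a measure $Q[\nu]$ satisfying $\LSI(L+\kappa)$ and $\F(Q[\nu])\le r/2$. Moreover, there are random vectors $Z\sim\nu$, $Z'\sim Q[\nu]$ and $(\xi_j)_{j\ge0}$ such that
\[
Z-Z'=\sum_{j\ge0}\xi_j\ \text{ in }L^2,\qquad \E|\xi_j|^2\le2^{-j-2}\kappa r,
\]
and the law of each $\xi_j$ satisfies $\LSI(6(L+\kappa))$.
\end{proposition}

\begin{proof}
Let $\Phi_t$ be the flow of $\frac12\nabla V_t$ starting at time $0$. By \eqref{eq:reg} it is a diffeomorphism of $\R^d$ which expands distances, and it sends $\eta$ to $\eta_t$. Its inverse $S_t$ is therefore $1$-Lipschitz, and
\begin{equation}\label{eq:transportS}
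\partial_tS_t+\tfrac12DS_t\,\nabla V_t=0 .
\end{equation}
Set $\rho^t:=(S_t)_\#\nu_t$. For all $z,w\in\R^d$,
\[
|S_t(z+\sqrt t\,w)-z|\le|z+\sqrt t\,w-\Phi_t(z)|\longrightarrow0\qquad(t\to0),
\]
so $\rho^t\to\nu$ weakly as $t\to0$.

Define $Q[\nu]:=\rho^\kappa$. It is a $1$-Lipschitz image of $\nu_\kappa$, so it satisfies $\LSI(L+\kappa)$. Since $\eta_t$ satisfies $\LSI(\kappa+t)$, inequality \eqref{eq:deBruijn} shows that $(\kappa+t)\Hh(\nu_t|\eta_t)$ is nonincreasing. Hence $\F(Q[\nu])=\Hh(\nu_\kappa|\eta_\kappa)\le r/2$.

Let $t_j:=2^{-j}\kappa$, and fix $j$. For $t\in[t_{j+1},t_j]$, let $Y_t\sim\nu_t$ follow the flow of $-\frac12\nabla\log\nu_t$. Put
\[
\xi_j:=S_{t_{j+1}}(Y_{t_{j+1}})-S_{t_j}(Y_{t_j}).
\]
The map $Y_{t_{j+1}}\mapsto Y_{t_j}$ is $\sqrt2$-Lipschitz. Thus $\xi_j$ is a smooth $(1+\sqrt2)$-Lipschitz function of $Y_{t_{j+1}}$, whose law satisfies $\LSI(L+\kappa)$. It follows that the law of $\xi_j$ satisfies $\LSI(6(L+\kappa))$. Next, \eqref{eq:transportS} gives
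\[
\frac{\mathrm d}{\mathrm dt}S_t(Y_t)=-\frac12DS_t(Y_t)\,\nabla\log\frac{\nu_t}{\eta_t}(Y_t).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:deBruijn},
\[
\E|\xi_j|^2\le\frac{t_j-t_{j+1}}{4}\cdot2r=2^{-j-2}\kappa r .
\]

For each $j$ we have built a coupling of $\rho^{t_{j+1}}$ and $\rho^{t_j}$. Gluing these couplings gives a sequence $Z_j\sim\rho^{t_j}$ whose increments $Z_{j+1}-Z_j$ have the laws of the $\xi_j$. It converges in $L^2$ to some $Z\sim\nu$, and we take $Z':=Z_0$.
\end{proof}

\subsection{Iteration along the flow}

\begin{proposition}[Decomposition of the displacement]\label{prop:iteration}
Let $\nu$ satisfy $\LSI(L)$, with $r:=\F(\nu)<\infty$. There are random vectors $Z\sim\nu$, $X\sim\eta$ and $(\xi_{k,j})_{k,j\ge0}$ such that
\[
Z-X=\sum_{k,j\ge0}\xi_{k,j}\ \text{ in }L^2,\qquad\E|\xi_{k,j}|^2\le2^{-k-j-2}\kappa r,
\]
and the law of $\xi_{k,j}$ satisfies $\LSI(6(L+(k+1)\kappa))$. In particular, whatever the value of $L$,
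\begin{equation}\label{eq:L2}
\E|Z-X|^2\le36\kappa r .
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu^{(0)}:=\nu$ and $\nu^{(k+1)}:=Q[\nu^{(k)}]$. By induction, $\nu^{(k)}$ satisfies $\LSI(L+k\kappa)$ and $\F(\nu^{(k)})\le2^{-k}r$. Glue the families given by Proposition \ref{prop:onestep} along their endpoints. This gives $Z^{(k)}\sim\nu^{(k)}$ with $Z^{(k)}-Z^{(k+1)}=\sum_j\xi_{k,j}$, and
\[
\sum_{k,j}\|\xi_{k,j}\|_{L^2}\le\tfrac12(1-2^{-1/2})^{-2}\sqrt{\kappa r}\le6\sqrt{\kappa r}.
\]
So $Z^{(k)}$ converges in $L^2$. Its limit $X$ has law $\eta$ by Pinsker's inequality.
\end{proof}

\subsection{Compression of one increment}

We need two constructions attached to $\pi$. The first is a substitute for soft thresholding which does not refer to a basis. It removes from a vector a part of controlled cost, and what remains has a small derivative in Hilbert--Schmidt norm.

\begin{lemma}[Thresholding]\label{lem:threshold}
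There is a smooth map $\Psi:\R^d\to\R^d$ such that, for all $x$,
\[
|\Psi(x)|\le|x|,\qquad\Gamma^*\Big(\frac{x-\Psi(x)}2\Big)\le\frac{|x|^2}4,\qquad\|D\Psi(x)\|_{HS}^2\le\kappa|x|^2 .
\]
\end{lemma}

\begin{proof}
We take the Cayley transform of the monotone map $m:=\nabla\Lambda_\pi$. The map $\theta\mapsto\theta+m(\theta)$ is a diffeomorphism of $\R^d$. For $x=\theta+m(\theta)$, set
\[
\Psi(x):=\theta-m(\theta).
\]
Then $x-\Psi(x)=2m(\theta)$. The tilt $\pi^\theta:=e^{\theta\cdot y-\Lambda_\pi(\theta)}\pi$ satisfies
\begin{equation}\label{eq:tilt}
0\le\Hh(\pi^\theta|\pi)=\Lambda_\pi^*(m(\theta))\le\theta\cdot m(\theta)=\tfrac14\big(|x|^2-|\Psi(x)|^2\big).
\end{equation}
Together with \eqref{eq:domination}, this proves the first two bounds.

Let $\Sigma:=Dm(\theta)$ be the covariance of $\pi^\theta$, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$. In direction $e_i$, the measures $\pi^\theta$ and $\pi$ have standard deviations $\sqrt{\lambda_i}$ and $1$. Hence
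\[
\sum_i(1-\sqrt{\lambda_i})^2\le W_2^2(\pi^\theta,\pi)\le2\kappa\Hh(\pi^\theta|\pi)\le\frac\kappa2|x|^2 .
\]
Finally $D\Psi(x)=(\Id-\Sigma)(\Id+\Sigma)^{-1}$, and $\big(\frac{1-\lambda}{1+\lambda}\big)^2\le2(1-\sqrt\lambda)^2$ for $\lambda\ge0$.
\end{proof}

The second construction is a noise which is as regular as a Gaussian, but whose Laplace transform is dominated by that of $\pi$. If $N$ has density $q$, we write $\Lambda_N$ for the log-Laplace transform of its law, and
\[
J(N):=\sup_{|v|=1}\int\frac{(\partial_vq)^2}{q}\dd x .
\]

\begin{lemma}[A regular dominated noise]\label{lem:noise}
There is a random vector $N$, with a smooth, positive and bounded density, such that $\Lambda_N\le\Lambda_\pi$ and $J(N)\le300\kappa^2$.
\end{lemma}

\begin{proof}
Let $X\sim\pi$ and $U:=X+\sqrt\kappa\,W$, so that $J(U)\le1/\kappa$. Let $\widehat X(U):=\E[X|U]$ and $P:=D\widehat X(U)$. Recall that $0\le P\le\Id$. We first show that
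\begin{equation}\label{eq:P}
\E|(\Id-P)v|^2\le1-\frac1{2\kappa}\qquad\text{for }|v|=1 .
\end{equation}
Put $\varphi:=v\cdot\widehat X$ and $\psi(x):=\E\varphi(x+\sqrt\kappa\,W)$. Gaussian integration by parts and Bessel's inequality give $\kappa|\nabla\psi(x)|^2\le\Var\varphi(x+\sqrt\kappa\,W)$. The Poincar\'e inequality then yields
\[
\Var\psi(X)\le\E\Var(\varphi(U)\,|\,X)=\Var\varphi(U)-\Var\psi(X).
\]
Therefore
\[
\Var\varphi(U)=\E[(v\cdot X)\psi(X)]\le\big(\tfrac12\Var\varphi(U)\big)^{1/2},
\]
that is, $\Var\varphi(U)\le\frac12$. By \eqref{eq:Tweedie}, $\E[v\cdot Pv]=\kappa^{-1}(1-\Var\varphi(U))\ge\frac1{2\kappa}$. Since $(\Id-P)^2\le\Id-P$, this proves \eqref{eq:P}.

Let $\lambda:=1-\frac1{8\kappa}$ and $N_0\sim\pi$. Define recursively, with $U$ independent of $N_k$,
\[
N_{k+1}:=(1-\lambda)\widehat X(U)+\lambda N_k .
\]
By Jensen's inequality, $\Lambda_{\widehat X(U)}\le\Lambda_\pi$. By convexity and induction, $\Lambda_{N_k}\le\Lambda_\pi$ for all $k$. Thanks to the regularization, each $N_k$ has an independent nondegenerate Gaussian summand. Its density is therefore smooth, positive and bounded, and $J(N_k)<\infty$.

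Let $\mathsf s_U$ and $\mathsf s_k$ be the scores of $U$ and $N_k$, that is, minus the gradients of their log-densities evaluated at these vectors. Let $\chi\in C_c^\infty(\R^d)$, and split $v=Pv+(\Id-P)v$. Integrate by parts in $U$ for the first part, and in $N_k$ for the second. This gives
\[
\E\,\partial_v\chi(N_{k+1})=\E\Big[\chi(N_{k+1})\Big(\frac{\mathsf s_U\cdot v}{1-\lambda}+\frac{\mathsf s_k\cdot(\Id-P)v}{\lambda}\Big)\Big].
\]
So $\mathsf s_{k+1}\cdot v$ is a conditional expectation of the sum in parentheses. Its two terms are orthogonal, because $\mathsf s_k$ is centered and independent of $U$. Using \eqref{eq:P} and $\lambda^2\ge1-\frac1{4\kappa}$, we obtain
\[
J(N_{k+1})\le64\kappa+\Big(1-\frac1{4\kappa}\Big)J(N_k).
\]
Thus $\limsup_kJ(N_k)\le256\kappa^2$, and we take $N:=N_k$ with $k$ large.
\end{proof}

\begin{proposition}[Compression]\label{prop:compress}
Let $\xi$ be a random vector whose law satisfies $\LSI(\ell)$, and let $a>0$. With $N$ independent of $\xi$, set
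\[
\zeta:=a\Psi(\xi/a),\qquad Y:=\zeta+aN,\qquad\widehat\xi:=\E[\zeta\,|\,Y].
\]
Then $\E|\widehat\xi|^2\le\E|\xi|^2$, and
\begin{align}
\MI(\xi;Y)&\le150\,\ell\kappa^3a^{-4}\,\E|\xi|^2,\label{eq:info}\\
\E\,\Gamma^*\Big(\frac{\xi-\widehat\xi}{4a}\Big)&\le\frac{\E|\xi|^2}{8a^2}+\frac12\MI(\xi;Y).\label{eq:error}
\end{align}
\end{proposition}

\begin{proof}
The first claim follows from $|\zeta|\le|\xi|$. We prove the other two separately.

\emph{The information.} Let $q$ be the density of $N$. Given $\xi=x$, the density of $Y$ at $y$ is $q_y(x):=a^{-d}q(y/a-\Psi(x/a))$. Apply the logarithmic Sobolev inequality to each function $q_y$, and integrate in $y$:
\[
\MI(\xi;Y)=\int\Ent\big(q_y(\xi)\big)\dd y\le\frac\ell2\,\E\int\frac{|\nabla q_y(\xi)|^2}{q_y(\xi)}\dd y\le\frac{\ell J(N)}{2a^2}\,\E\|D\Psi(\xi/a)\|_{HS}^2 .
\]
Lemmas \ref{lem:threshold} and \ref{lem:noise} now give \eqref{eq:info}.

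\emph{The error.} Let $(\zeta',N')$ be a conditionally independent copy of $(\zeta,N)$ given $Y$. Then $\zeta+aN=\zeta'+aN'$. Since $N$ is independent of $\zeta$,
\[
\MI(N;(\zeta,\zeta'))=\MI(N;\zeta'\,|\,\zeta)=\MI(Y;\zeta'\,|\,\zeta)\le\MI((Y,\zeta);\zeta')=\MI(Y;\zeta')\le\MI(\xi;Y).
\]
Apply Lemma \ref{lem:bary} to $N$, with $\rho$ equal to its own law, and use \eqref{eq:domination}. We get
\[
\E\,\Gamma^*\big(\E[N\,|\,\zeta,\zeta']\big)\le\MI(\xi;Y).
\]
By symmetry the same bound holds for $N'$. Conditioning the identity $\zeta-\zeta'=a(N'-N)$ on $(\zeta,\zeta')$ gives
\[
\zeta-\zeta'=a\big(\E[N'\,|\,\zeta,\zeta']-\E[N\,|\,\zeta,\zeta']\big).
\]
As $\Gamma^*$ is even and convex, $\E\Gamma^*((\zeta-\zeta')/2a)\le\MI(\xi;Y)$. Moreover $\zeta-\widehat\xi=\E[\zeta-\zeta'\,|\,\zeta,Y]$, so Jensen's inequality yields
\[
\E\,\Gamma^*\Big(\frac{\zeta-\widehat\xi}{2a}\Big)\le\MI(\xi;Y).
\]
On the other hand, $\Gamma^*((\xi-\zeta)/2a)\le|\xi|^2/(4a^2)$ by Lemma \ref{lem:threshold}. Averaging these two bounds proves \eqref{eq:error}.
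\end{proof}

\subsection{Transport of measures satisfying the classical inequality}

From now on we fix $L:=1152\kappa$.

\begin{proposition}\label{prop:transport}
There is a number $K_0=C\kappa^{5/4}$ with the following property. If $\nu$ satisfies $\LSI(L)$ and $r:=\F(\nu)<\infty$, then some coupling $Z\sim\nu$, $X\sim\eta$ satisfies
\[
\E\,\Gamma^*\Big(\frac{Z-X}{K_0}\Big)\le r\qquad\text{and}\qquad\E|Z-X|^2\le36\kappa r .
\]
\end{proposition}

\begin{proof}
We may assume that $r>0$. For a random vector $\xi$, define the Luxemburg norm
\[
[\xi]:=\inf\{b>0:\E\,\Gamma^*(\xi/b)\le r\}.
\]
It does not increase under conditional expectation. By convexity and Fatou's lemma, it is subadditive on series converging in $L^2$.

Take the coupling of Proposition \ref{prop:iteration}. Apply Proposition \ref{prop:compress} to each $\xi_{k,j}$ with
\[
a_{k,j}:=A\kappa^{5/4}\,2^{-(k+j)/8},
\]
using noises independent of each other and of $\omega:=(Z,X,(\xi_{k,j}))$. This produces observations $Y_{k,j}$ and estimates $\widehat\xi_{k,j}$. The law of $\xi_{k,j}$ satisfies $\LSI(C\kappa(k+1))$, so \eqref{eq:info} gives
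\[
\MI(\xi_{k,j};Y_{k,j})\le CA^{-4}(k+1)\,2^{-(k+j)/2}\,r .
\]
Choose the universal constant $A\ge1$ so that these terms sum to at most $r$. The observations are conditionally independent given $\omega$. Hence the whole family $\mathbf Y:=(Y_{k,j})$ satisfies
\[
\MI(\omega;\mathbf Y)\le\sum_{k,j}\MI(\omega;Y_{k,j})=\sum_{k,j}\MI(\xi_{k,j};Y_{k,j})\le r .
\]
By Lemma \ref{lem:bary} with $\rho=\eta$, and by \eqref{eq:domination},
\[
\E\,\Gamma^*(\E[Z|\mathbf Y])\le2r,\qquad\E\,\Gamma^*(\E[X|\mathbf Y])\le r .
\]
Therefore $\big[\E[Z-X\,|\,\mathbf Y]\big]\le3$.

Let $R:=\sum_{k,j}(\xi_{k,j}-\widehat\xi_{k,j})$, a series which converges in $L^2$. Since $\E|\xi_{k,j}|^2\le a_{k,j}^2\,r$, inequality \eqref{eq:error} gives $[\xi_{k,j}-\widehat\xi_{k,j}]\le4a_{k,j}$. Thus $[R]\le4\sum a_{k,j}$. Finally, $Z-X-R=\sum\widehat\xi_{k,j}$ is a function of $\mathbf Y$, so
\[
Z-X=\E[Z-X\,|\,\mathbf Y]+R-\E[R\,|\,\mathbf Y].
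\]
We conclude that $[Z-X]\le3+8\sum a_{k,j}\le C\kappa^{5/4}$. The second bound is \eqref{eq:L2}.
\end{proof}

\subsection{Extremal measures}

\begin{lemma}[Extremal measures satisfy the classical inequality]\label{lem:extremal}
Let $G$ be convex with $L$-Lipschitz gradient, $G(0)=0$, and $G\ge\delta|\cdot|^2$ for some $\delta>0$. Let $f$ be continuous and let $B$ be a ball. Then
\[
\mathscr A(\nu):=\int f\dd\nu+\F(\nu)-\I_G(\nu)
\]
attains its maximum on $\D(B)$, and every maximizer satisfies $\LSI(L)$.
\end{lemma}

\begin{proof}
Write $\nu=\phi^2\eta$. On $B$ the density of $\eta$ is bounded above and below. By the Jensen and Sobolev inequalities, $\F(\nu)$ grows at most logarithmically in $\|\nabla\phi\|_{L^2}$, whereas $\I_G(\nu)\ge4\delta\int|\nabla\phi|^2\dd\eta$. So a maximizing sequence is bounded in $H_0^1(B)$. A subsequence converges weakly in $H^1_0(B)$, and strongly in $L^{2+\varepsilon}(B)$ for some $\varepsilon>0$. The first two terms of $\mathscr A$ pass to the limit. The functional $\I_G$ is lower semicontinuous, because
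\[
\I_G(\nu)=\sup_{z\in L^\infty(B;\R^d)}\int\big(2\phi\nabla\phi\cdot z-G^*(z)\phi^2\big)\dd\eta .
\]
Hence a maximizer $\nu$ exists.

Put $u:=\log\phi^2$ and $\theta:=\theta_\nu$. For every $w\in C^1(\overline B)$,
\begin{equation}\label{eq:EL}
\int\big[(f+u-G(\theta))\,w-\nabla G(\theta)\cdot\nabla w\big]\dd\nu=\mathscr A(\nu)\int w\dd\nu .
\end{equation}
For $w=1$ this is the definition of $\mathscr A$. When $\int w\dd\nu=0$, it follows by differentiating $\mathscr A((1+\varepsilon w)\nu)$ at $\varepsilon=0$. This is allowed since $|\nabla G(\theta)|\le L|\theta|$ and $\theta\in L^2(\nu)$.

Now let $v\in C^1(\overline B)$ with $\int e^v\dd\nu=1$, so that $e^v\nu\in\D(B)$. We have
\[
G(\theta+\nabla v)\le G(\theta)+\nabla G(\theta)\cdot\nabla v+\tfrac L2|\nabla v|^2 .
\]
Using \eqref{eq:EL} with $w=e^v$, we find
\begin{align*}
\mathscr A(\nu)\ge\mathscr A(e^v\nu)&=\int\big(f+u+v-G(\theta+\nabla v)\big)e^v\dd\nu\\
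&\ge\mathscr A(\nu)+\int ve^v\dd\nu-\frac L2\int|\nabla v|^2e^v\dd\nu .
\end{align*}
This is $\LSI(L)$.
\end{proof}

\subsection{End of the proof}\label{sec:end}

\emph{The variational argument.} Define
\[
h(z):=\Gamma^*\Big(\frac z{4K_0}\Big)+\frac{|z|^2}{576\kappa},\qquad G:=4h^* .
\]
By \eqref{eq:reg}, $h$ is smooth with bounded Hessian, so $G\ge\delta|\cdot|^2$ for some $\delta>0$. Also $D^2h\ge\Id/(288\kappa)$, so $\nabla G$ is $L$-Lipschitz. This last bound does not involve $K_0$, so the choice of constants is not circular. Moreover
\[
G\le4\Gamma(4K_0\,\cdot)\le\Gamma(16K_0\,\cdot).
\]

Let $f$ be a test function, and let $\nu$ maximize $\mathscr A$ on $\D(B)$. By Lemma \ref{lem:extremal}, Proposition \ref{prop:transport} applies to $\nu$. Its coupling satisfies $\E h(Z-X)\le\frac12\F(\nu)$. Proposition \ref{prop:HWI} then gives $\F(\nu)\le2\I_{h^*}(\nu)$, that is,
\[
2\F(\nu)\le\I_G(\nu).
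\]
The same coupling, with the mean value theorem and Young's inequality, gives
\[
\int f\dd\nu-\int f\dd\eta\le\sup\Gamma(K_0\nabla f)+\F(\nu).
\]
Adding the two inequalities, we get $\mathscr A(\nu)\le\int f\dd\eta+\sup\Gamma(K_0\nabla f)$. By maximality, every $\mu\in\D(B)$ satisfies
\begin{equation}\label{eq:master}
\int f\dd\mu+\F(\mu)\le\I_G(\mu)+\int f\dd\eta+\sup\Gamma(K_0\nabla f).
\end{equation}
The ball is arbitrary. So \eqref{eq:master} extends to $\mu=g\eta$ with $\log g$ a test function, where $\I_G(\mu)=\int G(\nabla\log g)\dd\mu$. To see this, multiply $\sqrt g$ by cutoffs with uniformly bounded gradients, normalize, and use dominated convergence.

Set $K_1:=17K_0$. Taking $f=0$ in \eqref{eq:master} gives \eqref{eq:mainLSI} with constant $K_1$. Next take $\mu$ proportional to $e^f\eta$. Then $\log\int e^f\dd\eta=\int f\dd\mu-\F(\mu)$, which is at most the left-hand side of \eqref{eq:master}. By convexity of $\Gamma$,
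\begin{equation}\label{eq:Laplace}
\log\int e^f\dd\eta\le\int f\dd\eta+\sup\Gamma(K_1\nabla f).
\end{equation}

We now remove the regularization. As $s\to0$, the functions $\Gamma$ converge locally uniformly, and $\sqrt{1-s}\,X+\sqrt s\,W\to X$. All the integrands are dominated by a multiple of $e^{M(|X|+|W|)}$ for some $M$. Hence \eqref{eq:mainLSI} and \eqref{eq:Laplace} hold for the original measures $\eta$ and $\pi$.

\emph{The transport inequality.} We may assume that $0<\Hh(\mu|\eta)<\infty$. Then $\mu$ has a finite first moment. The measures $\eta^{\otimes n}$ and $\pi^{\otimes n}$ satisfy the hypotheses with the same $\kappa$. So \eqref{eq:Laplace} holds for them, with $\Gamma_n(\theta):=\sum_i\Gamma(\theta_i)$. Let $r:=n\Hh(\mu|\eta)$, and consider on $(\R^d)^n$ the norm
\[
\|z\|:=\sup\{\theta\cdot z:\Gamma_n(K_1\theta)\le r\}.
\]
If $f$ is $C^1$ and $1$-Lipschitz for this norm, then $\Gamma_n(K_1\nabla f)\le r$. The entropy inequality and \eqref{eq:Laplace} give $\int f\dd\mu^{\otimes n}-\int f\dd\eta^{\otimes n}\le2r$. By mollification and Kantorovich--Rubinstein duality, there is a coupling $(\mathbf Z,\mathbf X)$ of $\mu^{\otimes n}$ and $\eta^{\otimes n}$ with $\E\|\mathbf Z-\mathbf X\|\le2r$. In particular $\|\mathbf Z-\mathbf X\|\le4r$ with probability at least $\frac12$.

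If $\|z\|\le4r$, then $\frac14\theta\cdot z\le\max\{r,\Gamma_n(K_1\theta)\}$ for all $\theta$. Indeed, when $\Gamma_n(K_1\theta)>r$, the vector $r\theta/\Gamma_n(K_1\theta)$ is admissible in the definition of the norm, by convexity. Hence $\Gamma_n^*(z/4K_1)\le r$. With probability at least $\frac12$ we therefore have
\[
\frac1n\sum_{i=1}^n\Gamma^*\Big(\frac{Z_i-X_i}{4K_1}\Big)\le\Hh(\mu|\eta).
\]
By the law of large numbers, we can choose one such outcome for each $n$ so that the empirical measures of $(Z_i)$ and $(X_i)$ converge weakly to $\mu$ and $\eta$. The empirical measures of the pairs $(Z_i,X_i)$ are then tight, and any limit point is a coupling of $\mu$ and $\eta$. As $\Gamma^*$ is nonnegative and lower semicontinuous, \eqref{eq:mainT} follows with constant $4K_1$.

\emph{The infimum convolution inequality.} Let $K:=8K_1$, and let $F(x)$ be the infimum in \eqref{eq:mainIC}. Gluing couplings through $\eta$ and using the convexity of $\Gamma^*$, we get for all $\mu_0,\mu_1$
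\[
\int F\dd\mu_0-\int f\dd\mu_1\le\T_{\Gamma^*(\cdot/K)}(\mu_0,\mu_1)\le\Hh(\mu_0|\eta)+\Hh(\mu_1|\eta).
\]
Choosing $\mu_0\propto e^F\eta$ and $\mu_1\propto e^{-f}\eta$ gives \eqref{eq:mainIC}. All three inequalities weaken as the constant increases, so Theorem \ref{thm:self} is proved.

\emph{Proof of Theorem \ref{thm:main}.} The statement is invariant under linear changes of variables, so we may assume that $\eta$ is isotropic. Let $\theta$ be a unit vector and $w$ a standard Gaussian variable. Then
\[
\int e^{(\theta\cdot x)^2/4\alpha^2}\dd\eta=\E\exp\Lambda_\eta\Big(\frac{w\theta}{\sqrt2\,\alpha}\Big)\le\E e^{w^2/4}=\sqrt2 .
\]
By Theorem \ref{thm:OAI}, $\eta$ satisfies $\LSI(C\alpha^2)$. We conclude by Theorem \ref{thm:self} with $\pi=\eta$. \qed

\section{Applications}

\subsection{Simpler conditions}

For subgaussian log-concave measures, generalized logarithmic Sobolev inequalities can be tested on linear functions.

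\begin{corollary}[Characterization of the energies]\label{cor:linear}
Let $\eta$ and $K$ be as in Theorem \ref{thm:main}, and let $G$ be even and convex with $G(0)=0$.
\begin{enumerate}
\item If $\Lambda_\eta\le G$, then \eqref{eq:GLSI} holds with energy $G(2K\,\cdot)$.
\item Conversely, suppose that \eqref{eq:GLSI} holds with energy $G$, and that $G(t\theta)\le t^qG(\theta)$ for some $q>1$ and all $t\in[0,1]$, $\theta\in\R^d$. Then $\Lambda_\eta\le G/(q-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from $\Gamma_\eta\le2G\le G(2\,\cdot)$. The second is Herbst's argument. Put $\lambda(t):=\Lambda_\eta(t\theta)$, and apply \eqref{eq:GLSI} to $g=e^{t\theta\cdot x-\lambda(t)}$. This gives $(\lambda(t)/t)'\le t^{q-2}G(\theta)$, which we integrate over $(0,1)$.
\end{proof}

\begin{remark}
This applies to $G=\|\cdot\|^q$, for any norm and any $q\in(1,2]$. Also, if $V$ has an even convex modulus of convexity $\sigma$, the transport inequality of \cite{CGH} gives $\Lambda_\eta\le\sigma^*$. So up to the dilation, our energy is never larger than the one obtained from a modulus of convexity.
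\end{remark}

The next criterion is stated in terms of $V$, and does not use Theorem \ref{thm:OAI}. The upper bound on the Hessian is only required on average.

\begin{corollary}[A Hessian condition]
Let $\eta=e^{-V}$ be centered, with $V\in C^2(\R^d)$. Suppose that, for some positive definite matrix $A$,
\[
D^2V\ge A\ \text{ everywhere},\qquad\int D^2V\dd\eta\le\kappa A .
\]
Then \eqref{eq:mainLSI}, \eqref{eq:mainT} and \eqref{eq:mainIC} hold with $\Gamma=\Gamma_\eta$ and $K=C\kappa^{5/4}$.
\end{corollary}

\begin{proof}
We may assume that $\eta$ is isotropic. The Cram\'er--Rao inequality gives $\int D^2V\dd\eta\ge\Id$, so $D^2V\ge\Id/\kappa$. By the Bakry--\'Emery criterion, $\eta$ satisfies $\LSI(\kappa)$. Apply Theorem \ref{thm:self} with $\pi=\eta$.
\end{proof}

\subsection{Optimal concentration and comparison of moments}

Let $X\sim\eta$ and $p\ge1$. The $L_p$-centroid body $\mathcal Z_p$ is the convex body with support function $\theta\mapsto\|\theta\cdot X\|_{L^p}$.

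\begin{corollary}\label{cor:moments}
Let $\eta$ be centered, log-concave and $\alpha$-subgaussian, and let $p\ge1$. Every Lipschitz function $f$ satisfies
\begin{equation}\label{eq:moments}
\|f(X)-\E f(X)\|_{L^p}\le C\alpha^{5/2}\operatorname*{ess\,sup}_{x\in\R^d}\|\nabla f(x)\cdot X\|_{L^p}.
\end{equation}
In particular:
\begin{enumerate}
\item For every norm on $\R^d$,
\[
(\E\|X\|^p)^{1/p}\le\E\|X\|+C\alpha^{5/2}\sup_{\|\theta\|_*\le1}\|\theta\cdot X\|_{L^p}.
\]
\item For every Borel set $E$ with $\eta(E)\ge\frac12$, one has $\eta(E+C\alpha^{5/2}\mathcal Z_p)\ge1-e^{-p}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The deduction follows \cite{LW}. By Borell's lemma, a real log-concave variable $\xi$ satisfies $\|\xi\|_{L^k}\le C_1\frac kp\|\xi\|_{L^p}$ for $k\ge p$, with $C_1\ge1$ universal. If $\|\xi\|_{L^p}\le p/(2eC_1)$, expanding the exponential gives
\[
\E e^{\xi}\le e^{p/2}+\sum_{k>p}2^{-k}\le e^p .
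\]
Apply this to $\xi=\theta\cdot(X-X')$, where $X'$ is an independent copy of $X$. It shows that $\Gamma_\eta(\theta)\le p$ whenever $\|\theta\cdot X\|_{L^p}\le p/(4eC_1)$.

By mollification we may assume that $f$ is a test function. We normalize it so that $\E f(X)=0$ and the supremum in \eqref{eq:moments} equals $p/(4eC_1K_1)$, where $K_1\le C\alpha^{5/2}$ is the constant in \eqref{eq:Laplace}. That inequality, applied to $\pm f$, gives $\E e^{|f(X)|}\le2e^p$. Since $|t|^p\le(p/e)^pe^{|t|}$, we get $\|f(X)\|_{L^p}\le2p$. This proves \eqref{eq:moments}.

Taking $f=\|\cdot\|$ gives (1). For (2), let $f$ be the distance to $E$ in the norm with unit ball $\mathcal Z_p$. The supremum in \eqref{eq:moments} is then at most $1$. Since $f$ vanishes on $E$, we have $\E f(X)\le2\E|f(X)-\E f(X)|\le C\alpha^{5/2}$. Markov's inequality concludes.
\end{proof}

\appendix

\section{Geodesic convexity for a non-radial cost}\label{app}

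We prove Proposition \ref{prop:HWI} by the argument of \cite{CGH}. All three terms of the inequality are continuous under strong $H^1_0(B)$ convergence of $\phi$. We may therefore assume that $\phi\in C_c^\infty(B)$. Let $\varrho:=\phi^2e^{-V}$ be the density of $\nu$, and let $\eta^R$ be $\eta$ conditioned on the centered ball of radius $R$.

We use the following standard facts \cite[Chapters 10 and 11]{Villani}. The $h$-optimal transport from $\nu$ to $\eta^R$ is a map $T=\id-\nabla h^*(\nabla\psi)$. Here $\psi$ is an infimum of functions $h(\cdot-y)+\mathrm{const}$, and is therefore semiconcave. The Jacobian equation $\varrho=\eta^R(T)\det DT$ holds $\nu$-a.e., with derivatives in the sense of Alexandrov.

At $\nu$-a.e.\ point $x$ we have $D^2\psi(x)\le A:=D^2h(x-T(x))$. Hence $DT=A^{-1}(A-D^2\psi)$ has nonnegative eigenvalues, and
\[
\log\det DT\le\tr(DT-\Id).
\]
Define $T_\varepsilon$ in the same way as $T$, from a mollification of $\psi$. By semiconcavity, the functions $\operatorname{div}(T_\varepsilon-\id)$ are uniformly bounded below. They converge a.e.\ to $\tr(DT-\Id)$. Fatou's lemma and an integration by parts give
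\[
\int\tr(DT-\Id)\,\varrho\dd x\le\int\nabla\varrho\cdot(\id-T)\dd x .
\]
Using the Jacobian equation, the convexity of $V$ and Young's inequality, we obtain
\begin{align*}
\F(\nu)-\F(\eta^R)&=\int\big(\log\det DT+V-V\circ T\big)\dd\nu\\
&\le\int\theta_\nu\cdot(\id-T)\dd\nu\le\I_{h^*}(\nu)+\T_h(\nu,\eta^R).
\end{align*}
As $R\to\infty$, we have $\F(\eta^R)\to0$ and $W_2(\eta^R,\eta)\to0$. Since $h$ has quadratic growth, $\T_h(\nu,\eta^R)\to\T_h(\nu,\eta)$, and the proposition follows. \qed

\end{document}
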